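# Dimension-Free Minimax Rates in Stochastic Bilevel Optimization with an Interpolating Inner Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-time-scale stochastic approximation converges exponentially when its noise variances are quadratic in the errors. Interpolating models and bilevel optimization are two motivations for this result. We determine the rate that interpolation gives in bilevel optimization with sampled gradients and Hessian-vector products.

We assume that the inner problem is smooth, strongly convex, and interpolated for every value of the outer variable. The outer objective is smooth and one-point strongly convex, with gradient noise whose variance is at most quadratic in the errors. Each sample may be used a bounded number of times.

After $k$ oracle calls, the dimension-free minimax mean-square error is $\exp(-\Theta(\sqrt k))$ under the usual smoothness condition with single-use samples. It is $\exp(-\Theta(k/\log k))$ with one more derivative or a second use of each sample. No fixed number of further derivatives or uses improves this order, so a dimension-free exponential rate is impossible. The lower bounds hold for all adaptive randomized algorithms in dimension $100k$.

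## 1 Introduction

Stochastic approximation (SA) solves an equation from noisy evaluations (Robbins and Monro 1951). Its two-time-scale form (Borkar 1997) treats two coupled equations through

$$x_{k+1}=x_k-\alpha_k[f(x_k,y_k)+\xi_k],\qquad y_{k+1}=y_k-\beta_k[g(x_k,y_k)+\psi_k].\tag{1}$$

Chen, Xu, and Zhang (2025) asked how close (1) comes to deterministic behavior when the noise vanishes at the solution. Under Lipschitz and monotonicity conditions, they proved the rate $\mathcal O(e^{-ck})$ for variances that are quadratic in the errors.

One of their two applications is the bilevel problem

$$\min_y\ \ell(y):=G(\lambda(y),y),\qquad \lambda(y):=\operatorname*{argmin}_x F(x,y),\qquad F(x,y)=\mathbb E F(x,y;\zeta).\tag{2}$$

Here $f=\nabla_xF$ and $g=\nabla_yG-\nabla^2_{yx}F\,[\nabla^2_{xx}F]^{-1}\nabla_xG$. If $\lambda(y)$ minimizes every sample loss, the noise in $f$ has the required form. The map $g$, however, contains an inverse Hessian and must be assembled from many samples. We ask whether exponential convergence survives when these samples are counted. We show that it does not hold uniformly in the dimension, and we find the rates that replace it.

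### 1.1 Motivating Applications

**Optimization under sketched equations.** Suppose that a state $x$ is determined by a design $y$ through a system $c(x,y)=0$. Random sketches give the losses $F(x,y;\zeta)=\frac12\|S_\zeta c(x,y)\|^2$. All of them vanish at $x=\lambda(y)$, so interpolation is automatic.

**Realizable inner regression.** Suppose that, for every $y$, a linear model fits the inner data exactly. Then $F(x,y;\zeta)=\frac12\langle a_\zeta,x-\lambda(y)\rangle^2$, or a minibatch average of such terms. The "double interpolation" example of Iutzeler, Pauwels, and Vaiter (2024) has this form.

### 1.2 Related Works

For nonlinear two-time-scale SA with persistent noise, Chandak (2025) improved the $\mathcal O(k^{-2/3})$ bound of Doan (2022) to $\mathcal O(k^{-1})$ with step sizes of the same order. Sarkar and Aggarwal (2026) studied sharp rates for separated step sizes. In single-level strongly convex problems, interpolation gives exponential convergence (Strohmer and Vershynin 2009; Ma, Bassily, and Belkin 2018).

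For deterministic bilevel problems with strongly convex $\ell$, Ghadimi and Wang (2018) obtained complexity $\mathcal O(\log^2(1/\epsilon))$. Arbel and Mairal (2022) reduced this to $\mathcal O(\log(1/\epsilon))$ by warm starts, and obtained $\tilde{\mathcal O}(1/\epsilon)$ under bounded variance. Dagréou et al. (2022) proved exponential convergence for finite sums, whose samples are revisited indefinitely. Lower bounds are known for deterministic problems (Ji and Liang 2023) and for nonconvex problems with persistent noise (Gu, Wu, and Yang 2026; Pan and Yang 2026).

The closest result is that of Iutzeler, Pauwels, and Vaiter (2024). They showed that, under interpolation and at a fixed $y$, the derivatives of stochastic gradient descent converge exponentially to $\nabla\lambda(y)$. Our Lemma 1 is a vector-product version of their result, and the upper bound $e^{-c\sqrt k}$ follows from it by a standard argument. To our knowledge, the faster upper bound and both matching lower bounds are new.

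We also borrow two techniques. Our dyadic schedule follows online multiplication (Fischer and Stockmeyer 1974) and the tree of Fenwick (1994). Arora et al. (2023) used such trees for gradient differences. Our lower bounds use conditioning of Gaussian matrices on adaptive products, as in Bayati and Montanari (2011) and Braverman et al. (2020).

### 1.3 Contribution

Let $p\ge2$ be the number of bounded derivatives of the sampled inner gradient. Let $q$ be the number of times a sample may be used. Under Assumptions 1–3 below, with $p$ and $q$ fixed, we prove these matching upper and lower bounds for the worst case over dimensions.

| Setting | Mean-square error after $k$ calls | Calls needed for error $\epsilon$ |
|---|---|---|
| $p=2$ and $q=1$ | $\exp(-\Theta(\sqrt k))$ | $\Theta(\log^2(1/\epsilon))$ |
| $p\ge3$ or $q\ge2$ | $\exp(-\Theta(k/\log k))$ | $\Theta(\log(1/\epsilon)\log\log(1/\epsilon))$ |

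Thus two sharp regimes lie between polynomial and exponential convergence. The lower bounds hold even if the inner solution $\lambda(y)$ is supplied exactly at every query.

We also treat two neighboring cases. Exponential convergence returns if, in addition, $\nabla_xG$ vanishes at the solution. If interpolation holds only at the solution, the worst-case error is at least of order $k^{-2}$.

### 1.4 Outline

Section 2 gives the model and two estimation lemmas. Section 3 contains the algorithm and its rates, Section 4 the lower bounds, and Section 5 the conclusion. All proofs are in Appendix A.

## 2 Problem Setup

Let $x\in\mathbb R^{d_1}$ and $y\in\mathbb R^{d_2}$. Fix $0<\mu\le\frac12$, $L\ge8$, and integers $p\ge2$ and $q\ge1$. Write

$$f(x,y;\zeta)=\nabla_xF(x,y;\zeta),\qquad A=\partial_xf,\qquad B=\partial_yf.$$

The residuals are $\hat x=x-\lambda(y)$ and $\hat y=y-y^*$, where $y^*$ minimizes $\ell$. Norms are Euclidean or operator norms unless stated otherwise, and $\|Z\|_{L^s}=(\mathbb E\|Z\|^s)^{1/s}$. Positive constants $c$ and $C$ depend only on $\mu$ and $L$.

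### 2.1 Assumptions

**Assumption 1.** The function $F(\cdot,y)$ is $\mu$-strongly convex for every $y$. For every $\zeta$, the map $f(\cdot,\cdot;\zeta)$ is $C^p$, and its derivatives of orders $1,\dots,p$ have norm at most $L$.

**Assumption 2 (inner interpolation).** For all $y$ and $\zeta$, $f(\lambda(y),y;\zeta)=0$.

**Assumption 3.** The gradient $\nabla G$ is $L$-Lipschitz, and $\|\nabla_xG\|\le L$. Moreover $\|y^*\|\le1$, $\|\lambda(0)\|\le1$, and

$$\langle\nabla\ell(y),y-y^*\rangle\ge\mu\|y-y^*\|^2\quad\text{for all }y.$$

Given the past, the noise $\psi$ in an observation of $\nabla G(x,y)$ has mean zero and second moment at most $L^2(\|\hat x\|^2+\|\hat y\|^2)$.

In one **oracle call**, an algorithm chooses $(x,y,v)$. It also chooses either a fresh independent sample $\zeta$ or a sample that it has used fewer than $q$ times. It receives

$$f(x,y;\zeta),\qquad A(x,y;\zeta)v,\qquad B(x,y;\zeta)^\top v,\qquad \nabla G(x,y)+\psi.$$

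Algorithms may be adaptive and randomized, and computation between calls is free. The dimension-free minimax risk of $k$ calls is

$$\mathcal R_k(p,q)=\sup_{d_1,d_2}\ \inf_{\text{algorithms}}\ \sup_{\text{problems}}\ \mathbb E\|y_{\rm out}-y^*\|^2,$$

where the last supremum is over problems satisfying Assumptions 1–3.

### 2.2 Connection Between Assumptions and Application

The case $p=2$ is the usual smoothness level in bilevel optimization, imposed here on each sample. The case $q=1$ is the streaming model of SA. Taking $q\ge2$ permits variance reduction by evaluating one sample at several points.

Assumptions 1 and 2 give $\|f(x,y;\zeta)\|\le L\|\hat x\|$. Hence both sampled gradients satisfy the quadratic variance condition in Assumption 5 of Chen, Xu, and Zhang (2025). We differ from that paper in not assuming an oracle for $g$.

### 2.3 Lemmas

Put $\Lambda(y)=\nabla\lambda(y)$ and $\Phi(y,u)=\Lambda(y)^\top u$. Then

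$$\nabla\ell(y)=\nabla_yG(\lambda(y),y)+\Phi\big(y,\nabla_xG(\lambda(y),y)\big).\tag{3}$$

By the implicit function theorem, $\Lambda=-(\mathbb EA)^{-1}\mathbb EB$, evaluated at $(\lambda(y),y)$. The derivatives of $\lambda$ of orders $1,\dots,\min(p,3)$ are therefore bounded by $C$, and $\nabla\ell$ is $C$-Lipschitz. Let

$$\mathcal K=\{(y,u):\|y\|\le1,\ \|u\|\le L\},$$

and let $\mathcal K^+$ be the set of points within distance one of $\mathcal K$. If $p\ge3$, the derivative of $\Phi$ is $C$-Lipschitz on $\mathcal K^+$.

Set $\alpha=\mu/(4L^2)$ and $\theta=(1-\alpha\mu)^{1/4}$. An **inner step** at $y$ replaces $x$ by $x-\alpha f(x,y;\zeta)$, using a fresh sample. A **sweep** of length $m$ at $(x,y,u)$ uses fresh samples $\zeta_0,\dots,\zeta_{m-1}$ to compute

$$v_0=u,\qquad v_{t+1}=v_t-\alpha A_tv_t,\qquad S_m=-\alpha\sum_{t<m}B_t^\top v_t,\tag{4}$$

where $A_t$ and $B_t$ are evaluated at $(x,y;\zeta_t)$. Let $\widehat\Phi_m(y,u)$ be the result of $m$ inner steps from $x=0$ followed by a sweep of length $m$. It costs $2m$ calls.

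**Lemma 1.** *Suppose that Assumptions 1–3 hold. An inner step from a fixed point $(x,y)$ leaves a residual of $L^4$ norm at most $\theta\|\hat x\|$. For $z=(y,u)\in\mathcal K^+$,*

$$\|\widehat\Phi_m(z)-\Phi(z)\|_{L^2}\le C\theta^m\|u\|.$$

*Proof.* See Appendix A.1.

A value of $\Phi$ thus costs a constant number of calls per digit. An increment of $\Phi$ can be cheaper, because only its significant digits have to be paid for.

**Lemma 2.** *Suppose that Assumptions 1–3 hold, and that $p\ge3$ or $q\ge2$. Let $z=(y,u)$ and $z'=(y',u')$ lie in $\mathcal K$, let $x,x'\in\mathbb R^{d_1}$ be given, and let $0<h\le1$. With at most $C\log(2/h)$ calls, one can compute $\Delta$ such that*

$$\|\Delta-(\Phi(z')-\Phi(z))\|_{L^2}\le Ch\big(\|z'-z\|+\|x-\lambda(y)\|+\|x'-\lambda(y')\|\big).$$

*Proof.* See Appendix A.2.

## 3 Convergence Under Inner Interpolation

Let $L_\ell\ge L$ be a Lipschitz constant of $\nabla\ell$ that depends only on $\mu$ and $L$. Put

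$$\beta=\mu/L_\ell^2,\qquad \rho_0=(1-\mu^2/L_\ell^2)^{1/2},\qquad \rho=(1+\rho_0)/2.$$

For a small constant $\eta\in(0,1]$, let $m_0$ be the least integer with $m_0\ge\eta^{-2}$ and $\theta^{m_0}\le\eta^2$. Start from $x_{-1}=0$ and $y_0=0$. Iteration $j\ge0$ has four steps.

1. Run $m_0$ inner steps at $y_j$ from $x_{j-1}$ to obtain $x_j$.
2. Average $m_0$ observations of $\nabla G(x_j,y_j)$. Let $g_j$ be the $y$-block of the average. Let $u_j$ be its $x$-block projected onto the ball of radius $L$.
3. Compute an estimate $\widetilde\Phi_j$ of $\Phi(z_j)$, where $z_j=(y_j,u_j)$.
4. Let $y_{j+1}$ be the projection of $y_j-\beta(g_j+\widetilde\Phi_j)$ onto the unit ball.

To *evaluate at tolerance $h$* means to take $\widetilde\Phi_j=\widehat\Phi_m(z_j)$ for the least $m$ with $\theta^m\le h$. We consider three rules for Step 3.

- **Direct rule.** Evaluate at tolerance $\eta\rho^j$.
- **Dyadic rule.** If $j$ is zero or a power of two, evaluate at tolerance $\eta\rho^{3j}$. Otherwise, let $b(j)$ be the largest power of two dividing $j$, and put $i=j-b(j)$. Set $\widetilde\Phi_j=\widetilde\Phi_i+\Delta$, where $\Delta$ comes from Lemma 2 with inputs $z_i,z_j,x_i,x_j$ and $h=\eta\rho^{3b(j)}$.
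- **Constant rule.** Evaluate at tolerance $\eta$.

**Theorem 1.** *Suppose that Assumptions 1–3 hold and that $\eta=\eta(\mu,L)$ is small enough. Let $y_{\rm out}$ be the last iterate available after $k\ge2$ calls. The following bounds hold in all dimensions.*

*(a) The direct rule gives $\mathbb E\|y_{\rm out}-y^*\|^2\le Ce^{-c\sqrt k}$.*

*(b) If $p\ge3$ or $q\ge2$, the dyadic rule gives $\mathbb E\|y_{\rm out}-y^*\|^2\le Ce^{-ck/\log k}$.*

*(c) If $\nabla_xG(\lambda(y^*),y^*)=0$, the constant rule gives $\mathbb E\|y_{\rm out}-y^*\|^2\le Ce^{-ck}$.*

*Proof.* See Appendix A.3.

Under the dyadic rule, an increment that will be used for $b$ iterations is computed to $\mathcal O(b)$ significant digits. Over $n$ iterations, each dyadic value of $b$ costs $\mathcal O(n)$ calls. The next section shows that the resulting factor $\log n$ is necessary.

## 4 Lower Bounds Under Inner Interpolation

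**Theorem 2.** *For every $p\ge2$ there is $k_0$ such that the following holds for all $k\ge k_0$ and $q\ge1$. Consider any algorithm making $k$ calls in dimensions $d_1=d_2=100k$.*

*(a) There is a problem satisfying Assumptions 1–3 on which, with probability at least $\frac12$,*

$$\|y_{\rm out}-y^*\|\ge\tfrac16\exp(-28qk/\log k).$$

*(b) If $p=2$ and $q=1$, there is such a problem on which $\|y_{\rm out}-y^*\|\ge e^{-C\sqrt k}$ with probability at least $\frac12$.*

*Both statements hold even if $G$ is known and each call also returns $\lambda(y)$. In these problems $\ell$ is strongly convex, and each sample loss is a positive definite quadratic in $x$ with minimum zero. In (a), $\lambda$ is $C^\infty$ and is a quadratic polynomial on the unit ball.*

*Proof.* See Appendix A.4.

We sketch the mechanism for $q=1$. To gain $b$ digits during a block of calls, the Hessian-vector products from that block alone must span $\nabla_xG$ up to an error of about $e^{-b}$. A run that gains $n$ digits can be cut into $l$ blocks, each gaining about $n/l$. After the direction $\nabla_xG$ is projected out, the matrix of all products therefore has $l$ singular values of size roughly $e^{-n/l}$ or less. Sampling noise keeps the product of its singular values above $e^{-Ck}$. Summing over $l$ gives $n\log n\lesssim k$.

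Theorems 1 and 2 together give the main result.

**Corollary 1.** *For fixed $\mu,L,p,q$, as $k\to\infty$,*

$$\log\frac1{\mathcal R_k(p,q)}=\begin{cases}\Theta(\sqrt k),&p=2\text{ and }q=1,\\ \Theta(k/\log k),&p\ge3\text{ or }q\ge2.\end{cases}$$

This does not contradict Theorem 2 of Chen, Xu, and Zhang (2025). It shows that the oracle for $g$ assumed there cannot, in general, be built from a bounded number of our calls with dimension-free variance constants.

With single-use samples and zero inner loss, Hessian-vector products are not needed.

**Corollary 2.** *Let $q=1$, and add to Assumptions 1–3 the condition $F(\lambda(y),y;\zeta)=0$ for all $y$ and $\zeta$. Suppose that a call returns only $\nabla F(x,y;\zeta)$ and $\nabla G(x,y)+\psi$. Then the dimension-free minimax risk is $e^{-\Theta(\sqrt k)}$ for $p=2$, and $e^{-\Theta(k/\log k)}$ for each $p\ge3$.*

*Proof.* See Appendix A.5.

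Finally, interpolation at the solution alone does not suffice for any superpolynomial rate.

**Theorem 3.** *Replace Assumption 2 by the condition that the variance of $f(x,y;\zeta)$ is at most $L^2(\|\hat x\|^2+\|\hat y\|^2)$. Then for all $k\ge1$, $p$ and $q$, the minimax risk is at least $1/(8k^2)$, already when $d_1=d_2=1$.*

*Proof.* See Appendix A.6.

## 5 Conclusion

Under Assumptions 1–3 and bounded sample reuse, inner interpolation makes stochastic bilevel optimization faster than every polynomial rate, but not exponentially fast uniformly in the dimension. The optimal exponent is of order $\sqrt k$ or $k/\log k$, depending on smoothness and reuse. Since the lower bounds persist when $\lambda(y)$ is given, the obstruction lies in differentiating the inner solution.

Our lower bounds use a dimension proportional to $k$, which is polylogarithmic in the target accuracy. They do not exclude exponential rates with dimension-dependent constants. We have not determined the optimal dependence on $L/\mu$.

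## Appendix A: Proof of Theoretical Results

### A.1 Proof of Lemma 1

Let $v\ne0$ be fixed, and let a random vector $Z$ satisfy $\|Z\|\le L\|v\|$ and $\langle\mathbb EZ,v\rangle\ge\mu\|v\|^2$. Write $\|v-\alpha Z\|^2=(1+X)\|v\|^2$. Then $\mathbb EX\le-2\alpha\mu+\alpha^2L^2$ and $|X|\le3\alpha L$, so

$$\mathbb E(1+X)^2\le1-4\alpha\mu+11\alpha^2L^2\le\theta^4.\tag{5}$$

Taking $(v,Z)=(\hat x,f(x,y;\zeta))$ proves the first claim. Taking $Z=A_tv$ shows that $I-\alpha A_t$ contracts by $\theta$ in $L^2$ on vectors independent of $\zeta_t$. In particular, $\|v_t\|_{L^2}\le\theta^t\|u\|$ in (4).

Differentiating Assumption 2 gives $B+A\Lambda(y)=0$ at $(\lambda(y),y;\zeta)$. Since $A$ and $B$ are Lipschitz,

$$\|B(x,y;\zeta)+A(x,y;\zeta)\Lambda(y)\|\le C\|\hat x\|.\tag{6}$$

The matrices $A_t$ are symmetric, and $u-v_m=\alpha\sum_{t<m}A_tv_t$. Hence

$$S_m-\Phi(y,u)=-\Lambda(y)^\top v_m-\alpha\sum_{t<m}(B_t+A_t\Lambda(y))^\top v_t.\tag{7}$$

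Given $x$, the two terms have $L^2$ norms at most $C\theta^m\|u\|$ and $C\|\hat x\|\|u\|$. On $\mathcal K^+$ we have $\|\lambda(y)\|\le C$, so $m$ inner steps from zero give $\|\hat x\|_{L^2}\le C\theta^m$. The second claim follows. ∎

### A.2 Proof of Lemma 2

Let $d=\|z'-z\|$. If $d=0$, return zero.

**The case $p\ge3$.** Put $s=\max(1,h/d)$ and $\bar z=z+s(z'-z)$, which lies in $\mathcal K^+$. We have

$$\left\|\frac{\Phi(\bar z)-\Phi(z)}s-(\Phi(z')-\Phi(z))\right\|\le Chd.$$

Indeed, the left side is zero if $s=1$. Otherwise, Taylor's theorem bounds it by $C(s+1)d^2\le 2Chd$.

Take the least $m$ with $\theta^m\le h^2$, and return $\Delta=(\widehat\Phi_m(\bar z)-\widehat\Phi_m(z))/s$. By Lemma 1, the additional error is at most $Ch^2/s\le Chd$.

**The case $q\ge2$.** Choose $m\le C\log(2/h)$ with $(m+1)\theta^m\le h$. Apply $m$ inner steps to $x$ at $y$ and to $x'$ at $y'$, obtaining $\bar x$ and $\bar x'$. Put $\varrho=\|\bar x-\lambda(y)\|+\|\bar x'-\lambda(y')\|$. Run sweeps at $(\bar x,y,u)$ and $(\bar x',y',u')$ with the same samples, and return $\Delta=S_m'-S_m$.

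Condition on $\bar x$ and $\bar x'$. Then $\|A_t-A_t'\|\le C(d+\varrho)$, and

$$v_{t+1}-v'_{t+1}=(I-\alpha A_t)(v_t-v'_t)-\alpha(A_t-A_t')v_t'.$$

By (5),

$$\|v_{t+1}-v'_{t+1}\|_{L^2}\le\theta\|v_t-v'_t\|_{L^2}+C\theta^t(d+\varrho).$$

Thus $\|v_m-v_m'\|_{L^2}\le C(m+1)\theta^m(d+\varrho)$.

Subtract the two instances of (7). Since $\Lambda$ is bounded and Lipschitz, the first terms differ by at most $Ch(d+\varrho)$ in $L^2$. Each of the sums has $L^2$ norm at most $C\varrho$. The conditional error is therefore at most $C(hd+\varrho)$. Finally, Lemma 1 gives $\|\varrho\|_{L^2}\le h(\|x-\lambda(y)\|+\|x'-\lambda(y')\|)$. ∎

### A.3 Proof of Theorem 1

We prove by induction that

$$\|y_j-y^*\|_{L^2}\le\rho^j,\qquad\|x_j-\lambda(y_j)\|_{L^2}\le\eta\rho^j.\tag{8}$$

The constants in the induction do not depend on $j$ or $\eta$. Lemmas 1 and 2 are applied conditionally on the past.

The first bound holds at $j=0$. Assume the first bound through index $j$ and the second through $j-1$. Since $\lambda$ is Lipschitz, $\|x_{j-1}-\lambda(y_j)\|_{L^2}\le C\rho^j$. For $j=0$ this follows from $\|\lambda(0)\|\le1$. Step 1 reduces this error to $C\eta^2\rho^j$, which proves the second bound for small $\eta$.

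Assumption 3, the choice $m_0\ge\eta^{-2}$, and nonexpansiveness of the projection now give

$$\|(u_j,g_j)-\nabla G(\lambda(y_j),y_j)\|_{L^2}\le C\eta\rho^j,\qquad\|z_j-z^*\|_{L^2}\le C\rho^j,\tag{9}$$

where $z^*=(y^*,\nabla_xG(\lambda(y^*),y^*))$. We claim that, in each case of the theorem,

$$\|\widetilde\Phi_j-\Phi(z_j)\|_{L^2}\le C\eta\rho^j.\tag{10}$$

In case (a), this is Lemma 1. In case (c), it follows from Lemma 1 because (9) gives $\|u_j\|_{L^2}\le C\rho^j$.

In case (b), the claim is immediate for $j=0$. The quantity newly computed at an index $1\le i\le j$ has error at most $C\eta\rho^{i+2b(i)}$. If $i$ is a power of two, this is Lemma 1 with $b(i)=i$. Otherwise, Lemma 2, (8) and (9) bound the error by $C\eta\rho^{3b(i)}\rho^{i-b(i)}$.

The estimate $\widetilde\Phi_j$ is the sum of these quantities over $j$ and the positive indices obtained from $j$ by repeatedly clearing the lowest nonzero binary digit. The corresponding exact quantities telescope to $\Phi(z_j)$. Each of these indices satisfies $j<i+b(i)$, and their values $b(i)$ are distinct. The total error is therefore at most $C\eta\rho^j\sum_{b\ge1}\rho^b$, proving (10).

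By Assumption 3, an exact gradient step of size $\beta$ contracts the distance to $y^*$ by $\rho_0$. Hence (3), (9) and (10) yield

$$\|y_{j+1}-y^*\|_{L^2}\le(\rho_0+C\eta)\rho^j\le\rho^{j+1}$$

for small $\eta$. This completes the induction.

Now fix $\eta$. Iteration $j\ge1$ costs $\mathcal O(j)$, $\mathcal O(b(j))$ and $\mathcal O(1)$ calls under the three rules. Since $\sum_{j=1}^nb(j)\le n(1+\log_2n)$, the first $n$ iterations cost $\mathcal O(n^2)$, $\mathcal O(n\log n)$ and $\mathcal O(n)$ calls, respectively. The three rates follow from (8). ∎

### A.4 Proof of Theorem 2

Let $D=100k$. Here "with high probability" means with probability at least $1-Cke^{-cD}$, for absolute constants $c$ and $C$. We use two standard facts.

**(F1)** If $Z$ is an $N\times m$ standard Gaussian matrix with $N\ge m$, each of the events $\|Z\|>\sqrt N+\sqrt m+s$ and $\sigma_{\min}(Z)<\sqrt N-\sqrt m-s$ has probability at most $e^{-s^2/2}$ for $s>0$ (Davidson and Szarek 2001, Theorem II.13).

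**(F2)** Suppose that a centered Gaussian vector is observed through linear functionals, each chosen from earlier observations and independent randomness. Condition on this history. Any further finite family of functionals that is determined by the history and is uncorrelated with all observed functionals retains its original Gaussian law. Correlations are computed with the coefficients held fixed. This follows by induction from the independence of orthogonal Gaussian projections.

#### Step 1: The instance

Let $e_1,\dots,e_D$ be the standard basis, and put $e=e_1$ and $\Pi=I-ee^\top$. A GOE matrix is $W=(Z+Z^\top)/\sqrt{2D}$, where $Z$ is a $D\times D$ standard Gaussian matrix. It satisfies

$$D\operatorname{Cov}(u^\top Wv,\ u'^\top Wv')=\langle u,u'\rangle\langle v,v'\rangle+\langle u,v'\rangle\langle v,u'\rangle.\tag{11}$$

Draw independent GOE matrices $Q_1,\dots,Q_D$, and an independent $D\times D$ matrix $J$ with i.i.d. $N(0,1/D)$ entries. Write $Q[w]=\sum_i\langle w,e_i\rangle Q_i$.

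Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[4,\infty)$. For $r,\kappa\in(0,1]$, put $\chi_r(y)=\chi(\|y\|^2/r^2)$ and define

$$N_r(y)=\frac\kappa2\chi_r(y)\,(y^\top Q_iy)_{i\le D},\qquad\lambda(y)=\Pi Jy-\frac r4\langle e,y\rangle e+N_r(y),$$

$$F(x,y;\zeta)=\tfrac12(x-\lambda(y))^\top H_\zeta(x-\lambda(y)),\qquad G(x,y)=\langle e,x\rangle+\tfrac12\|y\|^2.$$

Here $H_\zeta=I+\frac14W\mathbf 1\{\|W\|\le3\}$, with an independent GOE matrix $W$ for each sample, and $\psi=0$. Thus $\mathbb EH_\zeta=I$ and $\frac14I\preceq H_\zeta\preceq\frac74I$.

Let $\mathcal E$ be the event that $\|J\|\le3$ and $\|Q[w]\|\le12$ for all unit $w$. For a fixed unit $w$, the matrix $Q[w]$ is GOE, so (F1) gives $\mathbb P(\|Q[w]\|>6)\le e^{-2.5D}$. A $\frac12$-net of the sphere with at most $5^D$ points, together with (F1) for $J$, shows that $\mathcal E$ has high probability.

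On $\mathcal E$, the $j$th derivative of $N_1$ is bounded by $\kappa$ times a constant depending only on $j$ and $\chi$. Choose $\kappa=\kappa(p)$ so that these bounds are at most $\frac12$ for $1\le j\le p$. Since $N_r(y)=r^2N_1(y/r)$, the same bounds hold for $N_r$ in the two cases we use:

- $r=1$, with any $p$;
- $r\le1$, with $p=2$.

In both cases, $\|\Lambda\|\le4$, the derivatives of $f$ of orders $1,\dots,p$ are bounded by $8$, and $\frac12I\preceq\nabla^2\ell\preceq\frac32I$. Since $\nabla\ell(0)=-re/4$, we obtain

$$r/6\le\|y^*\|\le r/2,\qquad(I+\kappa Q_1)y^*=re/4,\qquad\|\kappa Q_1\|\le\tfrac12.\tag{12}$$

Assumptions 1–3 therefore hold on $\mathcal E$.

Denote the queries by $(x_t,y_t,v_t)$ for $1\le t\le k$, and the output by $y_{k+1}$. By linearity, we may assume $\|v_t\|=1$. Let $H_t$ be the sample matrix used in call $t$, and put $w_t=H_tv_t$. The call returns $\lambda(y_t)$, $H_t(x_t-\lambda(y_t))$, $w_t$ and $-\Lambda(y_t)^\top w_t$.

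#### Step 2: Each product has a fresh component

Call $t$ applies $H_t$ to two vectors, first $v_t$ and then $x_t-\lambda(y_t)$. For each sample, apply Gram–Schmidt in chronological order to the vectors on which it acts. When a vector gives no new direction, insert an arbitrary unit vector orthogonal to the previous ones for that sample.

This produces unit vectors $\bar v_1,\dots,\bar v_{2k}$. Let $\bar w_i$ be the image of $\bar v_i$ under its sample matrix. Each $w_t$ is a combination of the $\bar w_i$ belonging to the same sample. If $q=1$, then $w_t=\bar w_{2t-1}$.

We claim that, with high probability,

$$\operatorname{dist}\big(\Pi\bar w_i,\ \operatorname{span}\{\Pi\bar w_s:s<i\}\big)\ge\tfrac18\qquad(1\le i\le2k).\tag{13}$$

By (F1), omitting the truncation in $H_\zeta$ changes the run with probability at most $ke^{-cD}$. We may therefore omit it when proving (13).

Condition on $J$, the matrices $Q_l$, the algorithm's random seed, and $\bar w_1,\dots,\bar w_{i-1}$. These determine $\bar v_1,\dots,\bar v_i$. Let $W$ be the GOE matrix acting on $\bar v_i$. Let $U$ be the orthogonal complement of $e,\bar v_1,\dots,\bar v_i,\bar w_1,\dots,\bar w_{i-1}$, and let $P_U$ be the projection onto $U$.

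By (11), the vector $P_UW\bar v_i$ is uncorrelated with all earlier products. By (F2), its conditional law is $N(0,P_U/D)$. Since $\dim U\ge D-4k$, its norm is at least $\frac12$ except with probability $e^{-cD}$. Now $P_U\Pi\bar w_s=0$ for $s<i$, while $P_U\Pi\bar w_i=\frac14P_UW\bar v_i$. A union bound proves (13).

#### Step 3: Progress forces an approximate linear relation

Let

$$Y_t=\operatorname{span}(y_1,\dots,y_t),\qquad\tau_t=\operatorname{dist}(y^*,Y_t).$$

Thus $\tau_0=\|y^*\|$ and $\tau_{k+1}\le\|y_{k+1}-y^*\|$. Give $\mathbb R^D\times\mathbb R^{D\times D}$ the sum of the Euclidean and Frobenius inner products. Define

$$M(b,T)=J^\top b+\sum_iQ_iT^\top e_i,\qquad\omega_t=\big(\Pi w_t,\ \kappa\chi_r(y_t)w_ty_t^\top\big),$$

and put $\Omega_t=\operatorname{span}(\omega_1,\dots,\omega_t)$. We show that, with high probability,

$$\operatorname{dist}\big((0,\kappa e\,y^{*\top}),\ \Omega_t\big)\le4\tau_{t+1}\qquad(0\le t\le k).\tag{14}$$

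Condition on the random seed and on all sample matrices. Direct differentiation gives

$$\Lambda(y_t)^\top w_t=M\omega_t-\frac r4\langle e,w_t\rangle e+\frac\kappa2\big(y_t^\top Q[w_t]y_t\big)\nabla\chi_r(y_t).$$

The response to call $t$ is therefore determined by

$$M\omega_t,\qquad Jy_t,\qquad(y_t^\top Q_iy_t)_{i\le D}.\tag{15}$$

These are adaptively chosen linear functionals of $(J,Q_1,\dots,Q_D)$. Condition on their values through time $t$, which also determine $y_{t+1}$.

For $y\in Y_{t+1}$, let $\pi(y)$ be the projection of $(0,\kappa ey^\top)$ onto $\Omega_t^\perp$. Put

$$\mathcal S=\pi(Y_{t+1}),\qquad U=(Y_{t+1}+\mathbb Re+M\Omega_t)^\perp.$$

Both spaces are determined by the history. Their dimensions satisfy $\dim\mathcal S\le k+1$ and $\dim U\ge D-2k-2$.

For $\omega=(b,T)$ and $\omega'=(b',T')$, equation (11) gives

$$D\operatorname{Cov}\big(\langle u,M\omega\rangle,\langle u',M\omega'\rangle\big)=\langle u,u'\rangle\langle\omega,\omega'\rangle+\langle T'u,Tu'\rangle.\tag{16}$$

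Take $u\in U$ and $\omega\in\mathcal S$. Every functional observed in (15) at a time $s\le t$ has the form $\langle u',M\omega'\rangle$, and is of one of two types.

- For $M\omega_s$, we have $\omega'=\omega_s$, so $\langle\omega,\omega'\rangle=0$.
- For the other observations, $u'=y_s$, so $\langle u,u'\rangle=0$. Here $\omega'$ is $(e_i,0)$ or $(0,e_iy_s^\top)$.

In both cases $T'u=0$, because $u\perp y_s$. Hence (16) vanishes.

The matrix component of every element of $\mathcal S$ also annihilates $U$. By (16) and (F2), the map $P_UM:\mathcal S\to U$ therefore has conditionally i.i.d. $N(0,1/D)$ entries in orthonormal bases. By (F1), $\|P_UM\omega\|\ge\frac12\|\omega\|$ for all $\omega\in\mathcal S$, except with probability $e^{-cD}$.

On this event, for every $y\in Y_{t+1}$,

$$\|(I+\kappa Q_1)y-re/4\|\ge\|P_UM(0,\kappa ey^\top)\|=\|P_UM\pi(y)\|\ge\tfrac12\|\pi(y)\|.$$

Take $y$ to be the projection of $y^*$ onto $Y_{t+1}$. On $\mathcal E$, (12) bounds the left side by $\frac32\tau_{t+1}$, so $\|\pi(y)\|\le3\tau_{t+1}$. Replacing $y$ by $y^*$ increases the distance to $\Omega_t$ by at most $\kappa\tau_{t+1}$. A union bound over $t$ proves (14).

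For large $k$, the event $\mathcal E$ and the bounds (13) and (14) hold together with probability at least $\frac12$. Steps 4–6 are deterministic on this event.

#### Step 4: Blocks of calls

Set $K=4/\kappa\ge4$. By (14), for each $t\le k$ there are coefficients $a_1,\dots,a_t$, depending on $t$, such that

$$\Big\|\sum_{s\le t}a_s\Pi w_s\Big\|\le4\tau_{t+1},\qquad\Big\|\sum_{s\le t}a_s\chi_r(y_s)w_sy_s^\top-e\,y^{*\top}\Big\|_F\le K\tau_{t+1}.\tag{17}$$

For $i\le t$ with $\tau_i>0$, let $\nu_i=(y^*-P_{Y_i}y^*)/\tau_i$. This unit vector is orthogonal to $y_1,\dots,y_i$, and $\langle y^*,\nu_i\rangle=\tau_i$. Applying the matrix in (17) to $\nu_i$ gives

$$\Big\|\sum_{i<s\le t}a_s\chi_r(y_s)\langle y_s,\nu_i\rangle w_s-\tau_ie\Big\|\le K\tau_{t+1}.\tag{18}$$

Taking $i=t$ shows that $\tau_{t+1}\ge\tau_t/K$. In particular, all $\tau_t$ are positive.

Suppose that

$$\tau_{k+1}\le e^{-n}\tau_0.\tag{19}$$

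Let $R\ge2K$ and an integer $m$ satisfy $(KR)^m\le e^n$. Put $t_0=0$, and let $t_j$ be the first index with $\tau_{t_j}\le\tau_{t_{j-1}}/R$. The one-step bound gives $\tau_{t_j}>\tau_{t_{j-1}}/(KR)$. By (19), the indices $t_1<\dots<t_m\le k+1$ therefore exist.

The blocks $I_j=\{s:t_{j-1}<s<t_j\}$ are disjoint subsets of $\{1,\dots,k\}$. Applying (18) with $i=t_{j-1}$ and $t=t_j-1$ gives

$$\Big\|\sum_{s\in I_j}c_sw_s-e\Big\|\le\frac KR\le\frac12,\qquad c_s=\frac{a_s\chi_r(y_s)\langle y_s,\nu_i\rangle}{\tau_i}.\tag{20}$$

#### Step 5: Proof of (a)

Take $r=1$ and $n=28qk/\log k$, and suppose that (19) holds. Let $V$ be the matrix with columns $\Pi\bar w_1,\dots,\Pi\bar w_{2k}$, and let $\sigma_1\le\dots\le\sigma_{2k}$ be its singular values. By (13) and $\|\bar w_i\|\le2$,

$$\prod_l\sigma_l\ge8^{-2k},\qquad\sum_l\sigma_l^2\le8k.\tag{21}$$

Fix $1\le l\le l_0:=\lceil\sqrt k\rceil$. Use Step 4 with $m=2ql$ and $R=e^{n/m}/K$. Since $n/m\ge14k/(l_0\log k)$, we have $R\ge2K$ for large $k$, uniformly in $l$ and $q$.

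Expand (20) in the vectors $\bar w_i$. For each block, this gives $\gamma^{(j)}\in\mathbb R^{2k}$ with

$$\Big\|\sum_i\gamma_i^{(j)}\bar w_i-e\Big\|\le K/R.$$

Hence $\|V\gamma^{(j)}\|\le K/R$, and Cauchy–Schwarz gives $\|\gamma^{(j)}\|\ge1/(6\sqrt k)$. The normalized vectors $\bar\gamma^{(j)}$ thus satisfy

$$\|V\bar\gamma^{(j)}\|\le\vartheta:=6K^2\sqrt k\,e^{-n/m}.$$

A sample is used in at most $q$ blocks, so each coordinate lies in the support of at most $q$ of these vectors. By Cauchy–Schwarz, $\sum_j\langle\xi,\bar\gamma^{(j)}\rangle^2\le q$ for every unit vector $\xi$.

Let $P$ project onto the right singular vectors of $V$ whose singular values are at most $2\vartheta$. Then $\|P\bar\gamma^{(j)}\|^2\ge\frac34$ for each $j$. Summing over $j$ gives $\frac34m\le q\operatorname{rank}P$. Hence $\operatorname{rank}P\ge l$, which means that

$$\sigma_l\le12K^2\sqrt k\,e^{-n/(2ql)}\qquad(1\le l\le l_0).$$

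Take logarithms in (21), and use $\log\sigma\le\sigma^2/4$ for the remaining singular values. We obtain

$$\frac n{2q}\sum_{l\le l_0}\frac1l\le(2\log8+2)k+l_0\log(12K^2\sqrt k).$$

The left side is at least $n\log k/(4q)=7k$. The right side is below $7k$ for $k\ge k_0(p)$. Thus (19) is false, and $\|y_{k+1}-y^*\|\ge e^{-n}/6$.

#### Step 6: Proof of (b)

Let $p=2$ and $q=1$. Take $n=C_0\sqrt k$ and $r=e^{-n}$, and suppose that (19) holds. Use Step 4 with $R=2K$ and $m=\lfloor n/\log(2K^2)\rfloor$.

Fix a block $I=I_j$, with $i=t_{j-1}$ and $t=t_j-1$. Since $\chi_r(y)\|y\|\le2r$ and $\|w_s\|\le2$, inequality (20) implies

$$\sum_{s\in I}|a_s|\ge\frac{\tau_i}{8r}.\tag{22}$$

On the other hand, (17) gives $\|\sum_{s\le t}a_s\Pi w_s\|\le\tau_i$. Because $w_s=\bar w_{2s-1}$, inequality (13) yields, for every $s\le t$,

$$\frac{|a_s|}8\le\Big\|\sum_{s'\le s}a_{s'}\Pi w_{s'}\Big\|\le\tau_i+2\sum_{s<s'\le t}|a_{s'}|.$$

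The quantity $\tau_i/2+\sum_{s\le s'\le t}|a_{s'}|$ therefore grows by a factor of at most $17$ when $s$ decreases by one. Hence $\sum_{s\in I}|a_s|\le17^{|I|}\tau_i$.

Comparing with (22) gives $|I|\log17\ge n-\log8$. Summing over the disjoint blocks,

$$k\log17\ge(n-\log8)\left\lfloor\frac n{\log(2K^2)}\right\rfloor.$$

This is false when $C_0$ is a sufficiently large absolute constant. Thus (19) fails, and $\|y_{k+1}-y^*\|\ge e^{-2n}/6$.

In both (a) and (b), the error bound and $\mathcal E$ hold together with probability at least $\frac12$ over the instance, the samples and the seed. Some fixed instance in $\mathcal E$ therefore satisfies the error bound with probability at least $\frac12$. ∎

### A.5 Proof of Corollary 2

The instances in Appendix A.4 have zero inner loss and satisfy $\nabla_yF(x,y;\zeta)=B^\top\hat x$. A gradient call can thus be simulated by two calls of the oracle in Theorem 2, each with a fresh sample. The first returns $\lambda(y)$, and the second uses $v=\hat x$. The lower bounds follow with $2k$ in place of $k$.

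For the upper bounds, it suffices to estimate $\Phi$ on $\mathcal K^+$ with $L^2$ error $C\theta^m$ from $\mathcal O(m)$ gradients. The direct rule, and the dyadic rule for $p\ge3$, use nothing else about $\widehat\Phi_m$. As in fully first-order methods (Kwon et al. 2023), we perturb the inner solution.

The zero-loss condition and Assumption 2 give $\nabla_yF(\lambda(y),y;\zeta)=0$. Integrating (6) along the segment from $\lambda(y)$ to $x$ yields

$$\|\nabla_yF(x,y;\zeta)+\Lambda(y)^\top f(x,y;\zeta)\|\le C\|\hat x\|^2.\tag{23}$$

Put $h=\theta^m$. Run $2m$ inner steps from zero to obtain $\bar x$. Then run $m$ inner steps $x_0,\dots,x_m$ from $x_0=\bar x+hu$, and return

$$-\frac\alpha h\sum_{t<m}\nabla_yF(x_t,y;\zeta_t),$$

where $\zeta_t$ is the sample used in step $t$.

By Lemma 1, $\|\bar x-\lambda(y)\|_{L^4}\le Ch^2$ and $\|\hat x_t\|_{L^4}\le Ch\theta^t$. By (23), the returned vector differs from $\Lambda(y)^\top(x_0-x_m)/h$ by at most $Ch$ in $L^2$. Finally,

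$$\frac{x_0-x_m}h=u+\frac{\bar x-\lambda(y)-\hat x_m}h,$$

and the last term has $L^2$ norm at most $Ch$. ∎

### A.6 Proof of Theorem 3

Let $\varepsilon=1/(2k)$, and let $\zeta$ be Bernoulli with mean $\varepsilon$. For $s\in\{-1,1\}$, take

$$F_s(x,y;\zeta)=\tfrac12\big(x-s\zeta(y+s\varepsilon)\big)^2,\qquad G(x,y)=x+\tfrac12y^2,\qquad\psi=0.$$

Then $\lambda(y)=s\varepsilon(y+s\varepsilon)$ and $y^*=-s\varepsilon$. The variance of $f$ is at most $\hat y^2$, and Assumptions 1 and 3 hold.

With probability at least $\frac12$, the first $k$ samples are all zero. On that event, the responses do not depend on $s$. The two solutions are $2\varepsilon$ apart, so the risk averaged over $s$ is at least $\varepsilon^2/2=1/(8k^2)$. ∎
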